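\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Stationary Plans for Package Deliveries\\ Under Hidden, Persistent Threats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study package delivery over multiple epochs when the threats to the robot are hidden and persist from one epoch to the next. The threats follow a finite, irreducible, reversible Markov chain with nonnegative eigenvalues, started in equilibrium. The dispatcher observes only whether its single robot is still alive. Wilson, Hudack and Sundaram showed that, under independent failures, it is optimal over an infinite horizon to repeat one delivery forever. We prove that repetition retains guarantees that do not depend on the size or mixing time of the chain. If a $K$-epoch plan survives with probability $p$, then repeating one of its delivery lists for $K$ epochs survives with probability at least $p^{e/(e-1)}$, however the routes are correlated. We find the best exponent for every $K$, and show that in continuous time it is $\coth 1$. When different routes face independent threats, we also bound the expected reward. With no replacement cost, repeating one package earns at least half of the infinite horizon optimum, and a list computed in polynomial time earns at least $1/e^2$ of the finite horizon optimum. If the independent threats are also monotone, repeating one package (or delivering nothing) is exactly optimal over an infinite horizon for every replacement cost.
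\end{abstract}

\section{INTRODUCTION}

A robot that supplies a disaster area or a contested region flies the same routes day after day, and one failure ends all of its future deliveries. Wilson, Hudack and Sundaram \cite{WHS} modeled such missions as a sequence of epochs in which the same packages are requested. They solved the finite horizon problem by ranking packages by a reward-to-risk ratio, which also appears in the scheduling of unreliable jobs \cite{ADPS,AL}. For the infinite horizon problem they proved that a stationary plan is optimal: deliver only the best package, in every epoch. Their model, like that of the Team Surviving Orienteers problem \cite{JCMP}, treats all failure events as independent.

Over multiple epochs this is a strong assumption. A storm or a patrol that threatens a route today is likely to be nearby tomorrow. Every safe return then carries information, and the dispatcher may profit from changing routes or from waiting. The problem becomes an unobservable Markov Decision Process, a class for which infinite horizon planning is undecidable in general \cite{MHC}. Constant-factor policies are known for restless bandits with two-state arms whose state is revealed when played \cite{GMS}, but a threat may have many states that are never revealed. It is therefore natural to ask what a dispatcher loses by keeping to a stationary plan.

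Related questions have been studied for moving targets. The Pascal principle states that a particle among a Poisson field of symmetric random walks on $\mathbb{Z}^d$ is safest when it stays still \cite{MOBC,DGRS}. Sousi and Winkler \cite{SW} proved a similar statement for a lazy walk on a torus, and found a graph on which moving helps against a walk with a fixed start. The positive results rely on the symmetry of the lattice. For general reversible chains, Oliveira \cite{O} and Oliveira and Peres \cite{OP} bound the probability of avoiding a moving point by the slowest asymptotic decay rate for a fixed point. That rate can be set by a very rare state, so it gives no lower bound on the survival of a stationary plan over a given horizon. Peskun-type orderings compare homogeneous reversible chains, or alternations of two kernels \cite{Pe,MDO}, whereas a dispatcher may use any schedule.

In this paper, the threats follow a finite reversible Markov chain with nonnegative eigenvalues, started in equilibrium, and rewards are credited when the agent returns. We first allow arbitrary correlations between routes. We prove that if a plan survives with probability $p$, then one of its lists, repeated for the whole mission, survives with probability at least $p^{e/(e-1)}$. We determine the best exponent for each horizon, and also in continuous time. We then consider the expected reward objective of \cite{WHS}, for which we show that stationary plans have no constant-factor guarantee under arbitrary correlations. For independent routes and zero replacement cost, we obtain the fraction $1/e^2$ over a finite horizon and $1/2$ over an infinite horizon. With a positive replacement cost, these fractions hold against a dispatcher whose cost is $e^2$ or $2$ times larger. The infinite horizon rule of \cite{WHS} stays exactly optimal for independent monotone routes, but can fail for a route with four states.

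To our knowledge, these are the first such comparisons between arbitrary and stationary plans that require no symmetry and have no dependence on the size, mixing time or smallest stationary probability of the chain. The tools are classical. We use the reflection idea behind chessboard estimates \cite{FILS}, a convexity step as in Coulhon's work on Nash inequalities \cite{Co}, Gross's method of a varying norm \cite{Gr}, Redheffer's refinement of Carleman's inequality \cite{Re}, and a weak Poincar\'e inequality in the sense of \cite{RW}.

\section{Problem Formulation}

There are $K$ epochs, where $K$ may be infinite. At the start of each epoch the depot holds the packages $\mathcal{T}=\{t_1,\ldots,t_n\}$. A single agent delivers them one at a time, and we call each round trip a cycle. The risk during epoch $h$ depends on a hidden state $X_h$.

\begin{definition}[Admissible Environment]
An \textbf{admissible environment} is an irreducible Markov chain $X_1,X_2,\ldots$ on a finite set, with transition matrix $P$ and stationary distribution $\pi$, such that $X_1\sim\pi$, $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$, and all eigenvalues of $P$ are nonnegative.
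\end{definition}

Examples, each started in equilibrium, include patrols performing independent lazy random walks on a connected undirected graph, and any irreducible reversible continuous-time chain sampled once per epoch. All discrete-time environments below are admissible unless stated otherwise.

In state $x$, the agent survives the cycle for $t_j$ with probability $p_j(x)\in[0,1]$. Cycles are independent given the environment. A completed cycle earns $r_j>0$. A failure costs $\theta\ge0$ and ends the mission. The model of \cite{WHS}, with survival probability $\rho_j>0$ per leg, is the one-state case: take $p_j=\rho_j^2$, and divide their reward by $\rho_j$ because they credit it after the first leg.

A \textbf{list} $B$ is an ordered set of distinct packages, possibly empty. Write $r(B)$ for its total reward and $\sigma_B(x)=\prod_{t_j\in B}p_j(x)$. A \textbf{plan} $\C=(\C_1,\ldots,\C_K)$ assigns a list to each epoch. The dispatcher knows the model but observes only whether the agent is alive, so every policy is a plan or a mixture of plans. The survival probability of a plan is
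\begin{equation*}
S(\C)=\EE\prod_{h=1}^K\sigma_{\C_h}(X_h).
\end{equation*}
The \textbf{stationary plan} $B^K$ uses $B$ in every epoch, and we write $S_B(k)=S(B^k)$. Let $R(\C)$ be the expected sum of the rewards earned by $\C$.

We consider two problems. In the first, a level of service must be maintained, for example $r(\C_h)\ge w$ in every epoch. The second has the objective of \cite{WHS}.

\begin{problem}[Safest Mission]\label{prob:safe}
Given a finite $K$ and a family $\mathcal{A}$ of acceptable lists, maximize $S(\C)$ subject to $\C_h\in\mathcal{A}$ for all $h$.
\end{problem}

\begin{problem}[Expected Reward]\label{prob:reward}
Given a finite or infinite $K$, maximize
\begin{equation*}
E_\theta(\C)=R(\C)-\theta\,(1-S(\C)).
\end{equation*}
\end{problem}

For Problem~\ref{prob:reward} we will need more structure.

\begin{definition}[Independent and Monotone Routes]
The routes are \textbf{independent} if the environment consists of $n$ independent admissible chains and $p_j$ depends only on the $j$-th. In this case we also assume that no $p_j$ is identically $0$ or identically $1$. Route $j$ is \textbf{monotone} if the states of its chain can be totally ordered so that $p_j$ is nondecreasing and its transition matrix maps nondecreasing functions to nondecreasing functions.
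\end{definition}

Every route with two states is monotone, because its second eigenvalue is nonnegative.

\section{Stationary Package Delivery Plans}

Let $\ip{f}{g}=\sum_x\pi(x)f(x)g(x)$, with norm $\|\cdot\|$. The operator $P$ is self-adjoint and positive semidefinite for this inner product, so it has a positive semidefinite square root, and $P^{1/2}\one=\one$.

\begin{definition}[Epoch Operator]
The \textbf{epoch operator} of a list $B$ is $M_B=P^{1/2}\sigma_BP^{1/2}$, where $\sigma_B$ acts by multiplication. A \textbf{history vector} is a vector of the form $M_{B_m}\cdots M_{B_1}\one$ with $m\ge0$.
\end{definition}

Each $M_B$ is self-adjoint with spectrum in $[0,1]$. For finite $K$, the Markov property gives
\begin{equation}\label{eq:product}
S(\C)=\ip{\one}{M_{\C_1}\cdots M_{\C_K}\one}.
\end{equation}

\subsection{Survival of Stationary Plans}

Our first lemma bounds the effect of using a list once, after any history, by the risk of repeating that list from equilibrium. We use the conventions $M_B^0=I$ and $0^0=1$.

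\begin{lemma}\label{lem:reflect}
For a history vector $v$, a list $B$, an integer $k\ge1$ and a real $t\in[0,k]$,
\begin{equation*}
\ip{v}{M_B^tv}\le\left(\|v\|^2\right)^{1-t/k}S_B(k)^{t/k}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $v=M_{B_m}\cdots M_{B_1}\one$. By (\ref{eq:product}), $\ip{v}{M_B^kv}$ is the survival probability of the reflected plan
\begin{equation*}
(B_1,\ldots,B_m,\underbrace{B,\ldots,B}_{k},B_m,\ldots,B_1).
\end{equation*}
Emptying its first and last $m$ lists cannot lower this probability. Since the environment is stationary, $\ip{v}{M_B^kv}\le S_B(k)$. Now $\ip{v}{M_B^tv}=\int\lambda^t\,d\mu(\lambda)$, where $\mu$ is the spectral measure of $v$ and has mass $\|v\|^2$. H\"older's inequality completes the proof.
\end{proof}

Several of our examples use the same environment.

\begin{definition}[Ladder]
Given $w_0,\ldots,w_n>0$, let $F(i,i)=2w_i^2$, let $F(i,j)=w_iw_j$ if $|i-j|=1$, and let all other entries be zero. The \textbf{ladder} is the stationary chain on $\{0,\ldots,n\}$ with $P(i,j)=F(i,j)/\sum_lF(i,l)$.
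\end{definition}

The matrix $F$ is symmetric. It is also positive semidefinite, being congruent to the diagonally dominant tridiagonal matrix with entries $1,2,1$. Hence the ladder is admissible. If $n$ is fixed, $w_0=1$ and every ratio $w_j/w_{j-1}$ tends to zero, then for $j\ge1$
\begin{equation}\label{eq:ladder}
\begin{gathered}
\pi(j)\asymp w_{j-1}w_j,\qquad P(j,j)\asymp w_j/w_{j-1},\\
P(j,j-1)\to1,
\end{gathered}
\end{equation}
where $\asymp$ denotes equality up to bounded factors. By reversibility,
\begin{equation}\label{eq:climb}
\Pr(X_1=1,\ldots,X_j=j)=(1-o(1))\,\pi(j).
\end{equation}

\begin{theorem}\label{thm:main}
For a finite $K\ge2$, put $m=\lfloor K/2\rfloor$ and
\begin{equation*}
\kappa_K=1-\Big(1-\frac2K\Big)^{m}\Big(1-\frac1K\Big)^{K-2m}.
\end{equation*}
In every admissible environment, every $K$-epoch plan satisfies
\begin{equation}\label{eq:main}
S(\C)\le\Big(\max_hS_{\C_h}(K)\Big)^{\kappa_K}.
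\end{equation}
For each $K$, no larger exponent has this property. Moreover, $\kappa_K>1-1/e$ and $\kappa_K\to1-1/e$.
\end{theorem}
\begin{proof}
Let $q$ be the maximum in (\ref{eq:main}), and let $y_h=1-(1-2/K)^h$. Then $y_0=0$ and
\begin{equation}\label{eq:y}
y_h=(1-2/K)\,y_{h-1}+2/K.
\end{equation}
Read the plan from both ends, setting
\begin{equation*}
v_h=M_{\C_h}\cdots M_{\C_1}\one,\qquad v'_h=M_{\C_{K+1-h}}\cdots M_{\C_K}\one.
\end{equation*}
Lemma~\ref{lem:reflect} with $t=2$ and $k=K$ gives $\|v_h\|^2\le(\|v_{h-1}\|^2)^{1-2/K}q^{2/K}$. By (\ref{eq:y}) and induction, $\|v_h\|^2\le q^{y_h}$. The same bound holds for $v'_h$.

If $K=2m$, then $S(\C)=\ip{v_m}{v'_m}\le q^{y_m}=q^{\kappa_K}$. If $K=2m+1$, let $M=M_{\C_{m+1}}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:reflect} with $t=1$ give
\begin{align*}
S(\C)=\ip{v_m}{Mv'_m}&\le\ip{v_m}{Mv_m}^{1/2}\ip{v'_m}{Mv'_m}^{1/2}\\
&\le q^{(1-1/K)y_m+1/K}=q^{\kappa_K}.
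\end{align*}

We turn to sharpness. Since $\kappa_2=1$, any stationary plan with $0<S(\C)<1$ settles $K=2$. For $K\ge3$, the sequence $y_h$ is strictly increasing. Take the ladder with $n=\lceil K/2\rceil$ and $w_j=\varepsilon^{y_j/2}$, and let $\varepsilon\to0$. Let $p_j$ be the indicator of state $j$. By (\ref{eq:ladder}) and (\ref{eq:y}), repeating $t_j$ survives with probability
\begin{equation*}
\pi(j)P(j,j)^{K-1}\asymp\varepsilon^{(Ky_j-(K-2)y_{j-1})/2}=\varepsilon.
\end{equation*}
Now deliver one package per epoch. If $K=2n$, use the order $t_1,\ldots,t_n,t_n,\ldots,t_1$. By (\ref{eq:ladder}) and (\ref{eq:climb}),
\begin{equation*}
S(\C)\asymp\pi(n)P(n,n)\asymp\varepsilon^{y_n}=\varepsilon^{\kappa_K}.
\end{equation*}
If $K=2n-1$, use the order $t_1,\ldots,t_n,\ldots,t_1$, for which
\begin{equation*}
S(\C)\asymp\pi(n)\asymp\varepsilon^{(y_{n-1}+y_n)/2}=\varepsilon^{\kappa_K}.
\end{equation*}
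Any larger exponent therefore fails for small $\varepsilon$. The last two claims follow from the formula for $\kappa_K$ and $1-x<e^{-x}$ for $x>0$.
\end{proof}

\begin{corollary}\label{cor:safe}
If $S^*$ is the optimal value of Problem~\ref{prob:safe}, then some $B\in\mathcal{A}$ has $S_B(K)\ge(S^*)^{e/(e-1)}$. By Bernoulli's inequality, its failure probability is at most $e/(e-1)<1.582$ times the smallest possible.
\end{corollary}

The proof uses only that $0\le\sigma_B\le1$. Thus a list may be replaced by any action for one epoch, such as a tour in an arbitrary graph.

Neither reversibility nor the sign condition can be dropped. A chain that alternates deterministically between two states is reversible. The chain $X_h=(\xi_h,\xi_{h+1})$, built from independent fair bits, has eigenvalues $1,0,0,0$. Let $p_1,p_2$ be the indicators of the two states in the first chain, and of $(0,1)$ and $(1,0)$ in the second. In both cases, alternating $t_1$ and $t_2$ survives with positive probability, while no nonempty list survives two consecutive epochs.

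The next result drops the requirement of service in each epoch and considers only the total reward.

\begin{corollary}\label{cor:quota}
Suppose a plan earns rewards totaling at least $W>0$ with probability $p$. Then some stationary plan with the same horizon earns at least $W/3$ with probability at least $p^{e/(e-1)}$. If $K=\infty$, then $W/3$ can be replaced by $W/2$.
\end{corollary}
\begin{proof}
Assume $p>0$, and cut the plan after the first cycle at which its rewards reach $W$. This gives a finite plan $\C$ with $S(\C)=p$. Let $W'=W/3$, or $W'=W/2$ if $K=\infty$. For nonempty $\C_h$ put $k_h=\lceil W'/r(\C_h)\rceil$, and let $D$ be the set of these epochs with $k_h\le K$. The epochs outside $D$ carry total reward at most $W'$, and none if $K=\infty$. Hence $\sum_{h\in D}r(\C_h)\ge2W'$. With $q=\max_{h\in D}S_{\C_h}(k_h)$, it suffices to prove $p\le q^{1-1/e}$.

If some $k_h=1$, then $p\le q$. Otherwise $1/k_h\ge r(\C_h)/(2W')$ on $D$, so $\tau=\sum_{h\in D}1/k_h\ge1$. Choose $g\in D$ and $\alpha\in[0,1]$ with
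\begin{equation*}
\frac{\alpha}{k_g}+\sum_{h\in D,\,h<g}\frac1{k_h}=\frac\tau2 .
\end{equation*}
Then $p=\ip{M_{\C_g}^\alpha v}{M_{\C_g}^{1-\alpha}v'}$, where $v$ and $v'$ are the history vectors read from the two ends up to, but excluding, epoch $g$. If a history vector has squared norm at most $q^{1-z}$ with $z\in[0,1]$, then by Lemma~\ref{lem:reflect} applying $M_{\C_h}^{a}$, for $h\in D$ and $a\in[0,1]$, gives the same bound with $z$ replaced by $z(1-2a/k_h)\le ze^{-2a/k_h}$. The other operators do not increase the norm. Starting from $z=1$, both vectors in the inner product have squared norm at most $q^{1-e^{-\tau}}\le q^{1-1/e}$.
\end{proof}

\subsection{Continuous-Time Missions}

The ladder in Theorem~\ref{thm:main} moves almost deterministically from one epoch to the next. When both the threats and the exposure evolve in continuous time, the best exponent is different.

In this subsection only, $(X_t)_{0\le t\le1}$ is a stationary chain on a finite set with an irreducible reversible generator $Q$. Each list $B$ has a failure rate $V_B(x)\ge0$. A plan is a piecewise constant function $\C(t)$, and
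\begin{equation*}
S(\C)=\EE\exp\Big(-\int_0^1V_{\C(t)}(X_t)\,dt\Big).
\end{equation*}
Other horizons reduce to this one by rescaling time. Let $S_B$ be the survival probability of the constant plan $B$.

\begin{theorem}\label{thm:cts}
Every continuous-time plan satisfies
\begin{equation*}
S(\C)\le\Big(\max_tS_{\C(t)}\Big)^{\tanh1}.
\end{equation*}
No constant larger than $\tanh1=0.7615\ldots$ has this property.
\end{theorem}
\begin{proof}
Let $q=\max_tS_{\C(t)}$ and $H_B=V_B-Q$. For $\phi>0$ with $\|\phi\|=1$, put $\mathrm{Ent}(\phi)=\EE_\pi[\phi^2\ln\phi^2]$. We first show that
\begin{equation}\label{eq:ent}
\mathrm{Ent}(\phi)+\ip{\phi}{H_B\phi}\ge-\ln S_B.
\end{equation}
Let $Q^\phi$ be the generator with jump rates $Q(x,y)\phi(y)/\phi(x)$. It is reversible for $\phi^2\pi$; let $Y$ be its stationary chain. With $\psi=(H_B\phi)/\phi$, we have $H_B(\phi f)=\phi\,(\psi f-Q^\phi f)$. The Feynman--Kac formula gives
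\begin{equation*}
S_B=\ip{\one}{e^{-H_B}\one}=\EE\,\frac{\exp(-\int_0^1\psi(Y_t)\,dt)}{\phi(Y_0)\phi(Y_1)},
\end{equation*}
and Jensen's inequality yields (\ref{eq:ent}).

Let $f_t>0$ solve $f'_t=-H_{\C(t)}f_t$ with $f_0=\one$. By reversibility, $S(\C)=\EE_\pi f_1$. Set $u(t)=(1+\tanh(2t-1))/2$, so that $u'=4u(1-u)\le1$. Put
\begin{equation*}
\nu=1/u,\qquad Z=\EE_\pi f_t^\nu,\qquad\phi=f_t^{\nu/2}/\sqrt Z.
\end{equation*}
Away from the switching times, differentiation gives
\begin{equation*}
(u\ln Z)'=-u'\,\mathrm{Ent}(\phi)-\ip{f_t^{\nu-1}}{H_{\C(t)}f_t}/Z.
\end{equation*}
For $a,b>0$, applying Cauchy--Schwarz to $\int_b^as^{\nu/2-1}ds$ gives the Stroock--Varopoulos inequality
\begin{equation*}
(a^{\nu-1}-b^{\nu-1})(a-b)\ge4u(1-u)\,(a^{\nu/2}-b^{\nu/2})^2.
\end{equation*}
Apply it to each term of the Dirichlet form of $Q$, and use $V_{\C(t)}\ge0$ and $u'\le1$. We obtain $\ip{f_t^{\nu-1}}{H_{\C(t)}f_t}/Z\ge u'\ip{\phi}{H_{\C(t)}\phi}$. By (\ref{eq:ent}), $(u\ln Z)'\le u'\ln q$. Since $Z(0)=1$ and $u(1)-u(0)=\tanh1$,
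\begin{equation*}
S(\C)=\EE_\pi f_1\le Z(1)^{u(1)}\le q^{\tanh1}.
\end{equation*}

For sharpness, fix a small $\eta>0$. Take a smooth function $U\ge-\eta$ on the circle $\mathbb{R}/4\mathbb{Z}$ with $U(x)=1-x^2$ on $[0,1]$, so that $-\eta\le\min U\le0$. Consider the stationary diffusion with generator $\varepsilon\partial^2-U'\partial$, whose density is proportional to $e^{-U/\varepsilon}$. By the Freidlin--Wentzell theorem \cite[Sec.~5.6]{DZ}, its paths satisfy a large deviation principle as $\varepsilon\to0$, with speed $1/\varepsilon$ and good rate function
\begin{equation*}
\mathcal{I}(\omega)=U(\omega_0)-\min U+\frac14\int_0^1\big(\omega'_t+U'(\omega_t)\big)^2dt.
\end{equation*}
For $a\in[0,1]$, let the list indexed by $a$ have failure rate $\lambda\,\mathrm{dist}(x,a)/\varepsilon$. By Varadhan's lemma \cite[Sec.~4.3]{DZ}, for a plan $a(\cdot)$ the quantity $-\varepsilon\ln S$ converges to
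\begin{equation*}
J(a(\cdot))=\inf_\omega\Big\{\mathcal{I}(\omega)+\lambda\int_0^1\mathrm{dist}(\omega_t,a(t))\,dt\Big\}.
\end{equation*}
Every constant path in $[0,1]$ has $\mathcal{I}=1-\min U\ge1$. The set $\{\mathcal{I}\le1-\eta\}$ is compact and contains none of these paths. So for large enough $\lambda$, every constant plan has $J\ge1-\eta$.

On the other hand, the path $\omega_t=\cosh(2t-1)/\cosh1$ lies in $[0,1]$, starts at $1$, and has
\begin{equation*}
\mathcal{I}(\omega)\le\eta+\int_0^1\frac{e^{2-4t}}{\cosh^21}\,dt=\eta+\tanh1.
\end{equation*}
A piecewise constant plan within $\eta/\lambda$ of this path has $J\le\tanh1+2\eta$, and uses finitely many lists. For small $\varepsilon$ it therefore satisfies
\begin{equation}\label{eq:ratio}
\frac{\ln S(\C)}{\ln q}<\frac{\tanh1+3\eta}{1-2\eta}.
\end{equation}
Finally, fix such an $\varepsilon$ and replace the diffusion by the reversible chain on a grid of mesh $\delta$ with rates $\varepsilon\delta^{-2}e^{(U(x)-U(y))/(2\varepsilon)}$ between neighbors. As $\delta\to0$, these stationary chains converge weakly to the diffusion \cite[Ch.~7]{EK}. The survival probabilities are expectations of bounded continuous functionals, so (\ref{eq:ratio}) holds for a finite chain. Letting $\eta\to0$ finishes the proof.
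\end{proof}

\subsection{Finite Horizon Package Delivery}

We return to discrete epochs and consider Problem~\ref{prob:reward}. Here correlations between routes rule out a constant factor. Take the ladder with $n=K$ and $w_j=\varepsilon^j$, let $p_j$ be the indicator of state $j$, and let $r_j=1/\pi(j)$ and $\theta=0$. By (\ref{eq:climb}), delivering $t_h$ in epoch $h$ earns $K-o(1)$. Repeating $t_j$ earns at most $1/(1-P(j,j))=1+o(1)$. A longer list earns exactly $1$, since the agent never completes its second cycle.

From now on, the routes are independent. Let $S_j(k)$ be the probability of surviving the delivery of $t_j$ alone in $k$ consecutive epochs.

\begin{definition}[Persistent Reward-to-Risk Ratio]
For $1\le k\le\infty$, let $R_j(k)=r_j\sum_{i=1}^kS_j(i)$ and $d_j(k)=1-S_j(k)$. The \textbf{persistent reward-to-risk ratio} of $t_j$ is
\begin{equation*}
\gamma_j(k)\triangleq R_j(k)/d_j(k).
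\end{equation*}
\end{definition}

With one state, this is the ratio of \cite{WHS} for every $k$. In general, (\ref{eq:product}) shows that $S_j(0)=1,S_j(1),\ldots$ are the moments of a probability measure on $[0,1]$. The sequence is therefore log-convex, and it is positive since $p_j\not\equiv0$. It decays geometrically by the Perron--Frobenius theorem, since $p_j\not\equiv1$. Hence the numbers $r_jS_j(i)/(S_j(i-1)-S_j(i))$ are finite and nondecreasing in $i$. The ratio $\gamma_j(k)$ is the average of the first $k$ of them with weights $S_j(i-1)-S_j(i)$. So $\gamma_j(k)$ is nondecreasing in $k$, and $\gamma_j(\infty)=R_j(\infty)<\infty$.

A \textbf{schedule} for $t_j$ is the set of epochs in which it is delivered. Given a schedule, let $s_j(i)$ be the probability of surviving its first $i$ cycles when no other package is delivered. The next lemma limits what can be gained from gaps in a schedule.

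\begin{lemma}\label{lem:gaps}
For every schedule with at least $k\ge1$ cycles,
\begin{equation}\label{eq:gaps}
r_j\sum_{i=1}^ks_j(i)\le c\,\min\big\{R_j(k),\ \gamma_j(k)(1-s_j(k))\big\}
\end{equation}
with $c=e$. If the route is monotone, this holds with $c=1$.
\end{lemma}
\begin{proof}
Work on the chain of route $j$ and drop the index. A delivery has epoch operator $M=P^{1/2}pP^{1/2}$, and an idle epoch has operator $P$. Let $G(0)=1$ and $G(i)=(S(1)\cdots S(i))^{1/i}$.

We claim that a history vector $v$ with $m$ deliveries has $\|v\|^2\le G(2m)$. Idle epochs do not increase the norm. At the $m$-th delivery, induction and Lemma~\ref{lem:reflect} with $t=2$ and $k=2m$ bound the squared norm by $G(2m-2)^{1-1/m}S(2m)^{1/m}$. This is at most $G(2m)$, because $S(2m)\le S(2m-1)$. Lemma~\ref{lem:reflect} with $t=1$ and $k=2m+1$ then gives $\ip{v}{Mv}\le G(2m+1)$. Splitting the first $i$ deliveries in the middle, as in Theorem~\ref{thm:main}, we obtain
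\begin{equation}\label{eq:G}
s(i)\le G(i).
\end{equation}

Next we follow \cite{Re}. The arithmetic-geometric mean inequality gives
\begin{equation*}
(i-1)G(i-1)+eS(i)\ge ie^{1/i}G(i)\ge(i+1)G(i).
\end{equation*}
Summing over $i\le k$ and using $G\le1$,
\begin{equation*}
e\sum_{i=1}^kS(i)\ge\sum_{i=1}^kG(i)+kG(k)\ge(1+G(k))\sum_{i=1}^kG(i).
\end{equation*}
Thus the left side of (\ref{eq:gaps}) is at most $eR(k)/(1+G(k))$, which proves the first bound. Log-convexity gives $S(i)\le S(k)^{i/k}$ for $i\le k$, and so $G(k)^2\le S(k)$. With (\ref{eq:G}),
\begin{equation*}
\frac1{1+G(k)}=\frac{1-G(k)}{1-G(k)^2}\le\frac{1-s(k)}{1-S(k)},
\end{equation*}
which proves the second bound.

For a monotone route, it suffices to show that $s(i)\le S(i)$. As a function of one gap $g\ge1$ between deliveries, $s(i)=\ip{f_1}{P^gf_2}$. Here $f_1$ and $f_2$ are obtained from $\one$ by applying $P$ and multiplying by $p$, so both are nonnegative and nondecreasing. With $f_3=P^gf_2$, lengthening the gap by one lowers $s(i)$ by
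\begin{equation*}
\frac12\sum_{x,y}\pi(x)P(x,y)\big(f_1(x)-f_1(y)\big)\big(f_3(x)-f_3(y)\big).
\end{equation*}
This is nonnegative, so $s(i)$ is largest when all gaps equal one.
\end{proof}

We now relate a plan to the schedules that it induces.

\begin{lemma}\label{lem:split}
Fix a plan with independent routes. Let $a_j$ be the expected reward earned from $t_j$, and let $b_j$ be the probability of failing on a cycle for $t_j$. There is a random variable $N_j$, at most the number of scheduled cycles for $t_j$, such that
\begin{equation*}
a_j=\EE\Big[r_j\sum_{i=1}^{N_j}s_j(i)\Big],\qquad b_j=\EE\big[1-s_j(N_j)\big].
\end{equation*}
Moreover, $\sum_ja_j=R(\C)$ and $\sum_jb_j=1-S(\C)$.
\end{lemma}
\begin{proof}
Draw an outcome for every scheduled cycle, including those after the first failure. Let $N_j$ count the cycles for $t_j$ that precede the first unsuccessful cycle for any other package. It is independent of the outcomes on route $j$. The $i$-th cycle for $t_j$ earns its reward exactly when $i\le N_j$ and the first $i$ cycles for $t_j$ succeed. The agent fails on route $j$ exactly when one of the first $N_j$ is unsuccessful. Now condition on $N_j$, reading $s_j(\infty)$ as a limit.
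\end{proof}

Write $R_j=R_j(K)$ and $d_j=d_j(K)$. Algorithm~\ref{alg} follows the usual pattern of a linear relaxation and independent rounding. It uses the function
\begin{align*}
\Psi(z)={}&\sum_jz_jR_j\prod_{i\ne j}(1-z_id_i)\\
&-\theta\Big(1-\prod_i(1-z_id_i)\Big).
\end{align*}

\begin{algorithm}[h]
\SetAlgoLined
\KwIn{Problem~\ref{prob:reward} with independent routes and finite $K$}
\KwResult{A list $B$ to repeat in every epoch}
Compute $R_j$ and $d_j$ for each $t_j\in\mathcal{T}$\;
Maximize $\sum_jx_j(R_j/e-\theta d_j)$ over $x\in[0,1]^n$ subject to $\sum_jx_jd_j\le1$\;
Set $z_j=x_j/(1+x_jd_j)$ for each $j$\;
\For{$j=1,\ldots,n$}{
Set $z_j$ to whichever of $0,1$ maximizes $\Psi(z)$\;}
Let $B=\{t_j:z_j=1\}$, in any order\;
\caption{Stationary Plan for a Finite Horizon}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:finite}
Suppose $K$ is finite and the routes are independent, with at most $N$ states each. Algorithm~\ref{alg} uses $O(nKN^2+n^2)$ arithmetic operations, and for every plan $\C$,
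\begin{equation*}
E_\theta(B^K)\ge e^{-2}R(\C)-\theta(1-S(\C))=e^{-2}E_{e^2\theta}(\C).
\end{equation*}
If all routes are monotone, $e^2$ can be replaced by $e$.
\end{theorem}
\begin{proof}
Let $c=e$, or $c=1$ if all routes are monotone. Since $R_j(k)$ and $\gamma_j(k)$ are nondecreasing, Lemmas~\ref{lem:gaps} and \ref{lem:split} give $a_j\le cR_j$ and $a_j\le c\,b_jR_j/d_j$. Hence $\tilde x_j=a_j/(cR_j)$ lies in $[0,1]$ and satisfies $\tilde x_jd_j\le b_j$. It is feasible for the linear program, whose value is therefore at least $R(\C)/(ce)-\theta(1-S(\C))$.

Let $x$ be the optimal solution, and put $\tau=\sum_jx_jd_j\le1$. Before rounding,
\begin{equation*}
\Pi\triangleq\prod_i(1-z_id_i)=\prod_i(1+x_id_i)^{-1}\ge e^{-\tau},
\end{equation*}
and $z_j\prod_{i\ne j}(1-z_id_i)=x_j\Pi$. As $\Pi\ge1/e$ and $1-\Pi\le\tau$, the value $\Psi(z)$ is at least that of the linear program. The function $\Psi$ is affine in each coordinate, so the loop never decreases it.

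The plan $B^K$ survives with probability $\prod_{t_i\in B}(1-d_i)$. For $t_j\in B$, the variable $N_j$ constructed in Lemma~\ref{lem:split} equals $K$ with probability at least $\prod_{t_i\in B,\,i\ne j}(1-d_i)$. Thus $E_\theta(B^K)\ge\Psi(z)$ for the final $z$.

Each pair $R_j,d_j$ needs $K$ matrix-vector products. The linear program is a fractional knapsack problem, and each evaluation of $\Psi$ takes $O(n)$ operations.
\end{proof}

\subsection{Infinite Horizon Package Delivery}

Over an infinite horizon, idle epochs are free, and the dispatcher can wait for the best moment for each delivery. This can help. Take one package, $\theta=0$, and the ladder with $w=(2000,100,10,1)$. Let $p$ be the indicator of $\{1,3\}$. These two states are not adjacent, and $P(1,1)<P(3,3)=1/6$. After $k$ successful deliveries in consecutive epochs, the conditional probability of state $3$ therefore tends to one as $k\to\infty$. In this limit, continuing without a pause yields $\sum_{i\ge1}6^{-i}=1/5$ further completed cycles on average. Skipping one epoch yields at least
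\begin{equation*}
P(3,2)P(2,1)=\frac56\cdot\frac{100}{121}>\frac23.
\end{equation*}
So no stationary plan is optimal. Nevertheless, waiting can at most double the expected reward.

\begin{lemma}\label{lem:two}
For every schedule with at least $k\ge1$ cycles,
\begin{equation*}
r_j\sum_{i=1}^ks_j(i)\le2\gamma_j(\infty)\,(1-s_j(k)).
\end{equation*}
\end{lemma}
\begin{proof}
Drop the index $j$, let $M=P^{1/2}pP^{1/2}$, and put $L=\sum_{i\ge1}S(i)$. We first prove that $\sum_is(i)\le2L$ for every schedule.

Let $\ell=\sum_{i\ge0}(Pp)^i\one$, where $p$ acts by multiplication. Then $\ell\ge1$, $\ell=\one+P(p\ell)$ and $\EE_\pi[p\ell]=L$. For $t\ge0$, define
\begin{equation*}
\beta(t)=\EE_\pi\big[p\,\max\{0,1-t/\ell\}\big].
\end{equation*}
This function is convex, and $\int_0^\infty\beta=L/2$.

Let $v$ be a history vector and $g=P^{1/2}v$. The function $g$ is obtained from $\one$ by applying $P$ and multiplying by $p$, so $0\le g\le1$. Put $\mu_i=\ip{v}{M^iv}$. Then $\mu_1=\EE_\pi[pg^2]$ and
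\begin{equation*}
\mu_2=\sum_{x,y}\pi(x)P(x,y)p(x)p(y)g(x)g(y).
\end{equation*}
Use reversibility and the inequality
\begin{equation*}
2g(x)g(y)\le g(x)^2\frac{\ell(y)}{\ell(x)}+g(y)^2\frac{\ell(x)}{\ell(y)}.
\end{equation*}
They give $\mu_2\le\EE_\pi[pg^2P(p\ell)/\ell]=\mu_1-\EE_\pi[pg^2/\ell]$. Hence, for each integer $m\ge1$,
\begin{equation*}
\mu_1-m(\mu_1-\mu_2)\le\EE_\pi[pg^2(1-m/\ell)]\le\beta(m).
\end{equation*}
Equivalently, $\mu_2\le\beta(m)+(m-1)(\mu_1-\mu_2)$. Also $\mu_1-\mu_2\le(\mu_0-\mu_2)/2$, because $\|(I-M)v\|^2\ge0$. Therefore
\begin{equation}\label{eq:rec}
(m+1)\|Mv\|^2\le2\beta(m)+(m-1)\|v\|^2.
\end{equation}

Apply (\ref{eq:rec}) at the $m$-th delivery, and recall that idle epochs do not increase the norm. By induction, a history vector with $m\ge1$ deliveries has squared norm at most
\begin{equation*}
u_m=\frac2{m(m+1)}\sum_{i=1}^mi\beta(i).
\end{equation*}
Splitting in the middle gives $s(2m+1)\le s(2m)\le u_m$. Since $s(1)=\beta(0)$ and $\sum_{m\ge i}1/(m(m+1))=1/i$,
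\begin{equation*}
\sum_is(i)\le\beta(0)+2\sum_{m\ge1}u_m=\beta(0)+4\sum_{i\ge1}\beta(i).
\end{equation*}
By convexity, $\beta(i)\le\int_{i-1/2}^{i+1/2}\beta$. Since $\ell\ge1$, we have $\beta\ge\beta(0)/2$ on $[0,1/2]$, so $\beta(0)\le4\int_0^{1/2}\beta$. Thus $\sum_is(i)\le4\int_0^\infty\beta=2L$.

Finally, form a new schedule from $J$ copies of the first $k$ cycles of the given one, separated by long idle periods. The chain is irreducible and has no negative eigenvalue, so the copies become independent as these periods grow. The bound just proved gives, in the limit,
\begin{equation*}
\big(1+s(k)+\cdots+s(k)^{J-1}\big)\sum_{i=1}^ks(i)\le2L.
\end{equation*}
Let $J\to\infty$ and use $\gamma(\infty)=rL$.
\end{proof}

\begin{theorem}\label{thm:infinite}
Suppose $K=\infty$ and the routes are independent. Let $\gamma^*=\max_j\gamma_j(\infty)$. Let $\C^*$ deliver only a package attaining $\gamma^*$ in every epoch if $\gamma^*>\theta$, and nothing otherwise. Then for every plan $\C$,
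\begin{equation*}
E_\theta(\C^*)\ge\tfrac12R(\C)-\theta(1-S(\C))=\tfrac12E_{2\theta}(\C).
\end{equation*}
If all routes are monotone, then $\C^*$ is optimal for every $\theta\ge0$.
\end{theorem}
\begin{proof}
Repeating $t_j$ forever earns $\gamma_j(\infty)$ and ends in failure with probability one. Hence $E_\theta(\C^*)=\max\{0,\gamma^*-\theta\}$. By Lemmas~\ref{lem:split} and \ref{lem:two}, with a passage to the limit when $N_j=\infty$, we have $a_j\le2\gamma^*b_j$. Summing over $j$ gives $R(\C)\le2\gamma^*(1-S(\C))$. Thus
\begin{equation*}
\tfrac12E_{2\theta}(\C)\le(\gamma^*-\theta)(1-S(\C))\le E_\theta(\C^*).
\end{equation*}
For monotone routes, Lemma~\ref{lem:gaps} and $\gamma_j(k)\le\gamma^*$ give $a_j\le\gamma^*b_j$. The same computation then gives $E_\theta(\C)\le E_\theta(\C^*)$.
\end{proof}

Each ratio $\gamma_j(\infty)=r_j\EE_\pi[p_j\ell_j]$ is found by solving the linear system $\ell_j=\one+P_j(p_j\ell_j)$ on the chain of route $j$. So $\C^*$ can be computed in $O(nN^3)$ arithmetic operations, although the environment may have $N^n$ states.

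\section{CONCLUSIONS AND FUTURE WORK}

We studied a single agent delivering packages under hidden threats that follow a stationary reversible chain with nonnegative eigenvalues. For the survival probability, we determined the worst-case cost of using a stationary plan exactly. The exponent is $1/\kappa_K<e/(e-1)$ for $K$ epochs and $\coth1$ in continuous time. For the expected reward with independent routes and no replacement cost, stationary plans lose a factor of at most $2$ over an infinite horizon and $e^2$ over a finite horizon. For independent monotone routes, the infinite horizon rule of \cite{WHS} remains optimal once its ratio is replaced by the persistent ratio.

We have not shown that the factors $2$ and $e^2$ are tight. Our four-state example shows only that the first cannot be replaced by $1$. The extremal examples for Theorems~\ref{thm:main} and \ref{thm:cts} have small survival probabilities, so better constants may hold for very safe missions. Fleets are also left open. There, the loss of one agent is an observation on which the others can act, and a policy is no longer a fixed sequence of lists.

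\begin{thebibliography}{99}
\bibitem{WHS} B. Wilson, J. Hudack, and S. Sundaram. Planning for package deliveries in risky environments over multiple epochs. arXiv:2110.09917, 2021.
\bibitem{ADPS} A. Agnetis, P. Detti, M. Pranzo, and M. S. Sodhi. Sequencing unreliable jobs on parallel machines. {\em J. Scheduling}, 12:45--54, 2009.
\bibitem{AL} A. Agnetis and T. Lidbetter. The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines. arXiv:1910.05702, 2019.
\bibitem{JCMP} S. Jorgensen, R. H. Chen, M. B. Milam, and M. Pavone. The Team Surviving Orienteers problem: Routing robots in uncertain environments with survival constraints. arXiv:1612.03232, 2016.
\bibitem{MHC} O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. {\em Artificial Intelligence}, 147:5--34, 2003.
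\bibitem{GMS} S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. {\em J. ACM}, 58(1), 2010.
\bibitem{MOBC} M. Moreau, G. Oshanin, O. B\'enichou, and M. Coppey. Pascal principle for diffusion-controlled trapping reactions. arXiv:cond-mat/0303273, 2003.
\bibitem{DGRS} A. Drewitz, J. G\"artner, A. F. Ram\'irez, and R. Sun. Survival probability of a random walk among a Poisson system of moving traps. arXiv:1010.3958, 2010.
\bibitem{SW} P. Sousi and P. Winkler. Mixing times and moving targets. arXiv:1210.5236, 2012.
\bibitem{O} R. I. Oliveira. On the coalescence time of reversible random walks. {\em Trans. Amer. Math. Soc.}, 364:2109--2128, 2012.
\bibitem{OP} R. I. Oliveira and Y. Peres. Random walks on graphs: New bounds on hitting, meeting, coalescing and returning. arXiv:1807.06858, 2018.
\bibitem{Pe} P. H. Peskun. Optimum Monte-Carlo sampling using Markov chains. {\em Biometrika}, 60:607--612, 1973.
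\bibitem{MDO} F. Maire, R. Douc, and J. Olsson. Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. {\em Ann. Statist.}, 42:1483--1510, 2014.
\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb, and B. Simon. Phase transitions and reflection positivity. I. {\em Comm. Math. Phys.}, 62:1--34, 1978.
\bibitem{Co} T. Coulhon. Ultracontractivity and Nash type inequalities. {\em J. Funct. Anal.}, 141:510--539, 1996.
\bibitem{Gr} L. Gross. Logarithmic Sobolev inequalities. {\em Amer. J. Math.}, 97:1061--1083, 1975.
\bibitem{Re} R. Redheffer. Recurrent inequalities. {\em Proc. London Math. Soc.}, 17:683--699, 1967.
\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. {\em J. Funct. Anal.}, 185:564--603, 2001.
\bibitem{DZ} A. Dembo and O. Zeitouni. {\em Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
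\bibitem{EK} S. N. Ethier and T. G. Kurtz. {\em Markov Processes: Characterization and Convergence}. Wiley, 1986.
\end{thebibliography}

\end{document}
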